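# CARATHÉODORY NUMBERS FOR THE BASE POLYHEDRA OF A BISUBMODULAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ be the polyhedron of a balanced bisubmodular system on $n$ elements. Ando, Fujishige and Naitoh showed that $P$ is the convex hull of its reflected base polyhedra. For $x\in P$ let $\beta(x)$ be the least number of these base polyhedra whose convex hull contains $x$. Carathéodory's theorem gives $\beta(x)\le n+1$.

We show that every point of $P$ is the midpoint of a point of one base polyhedron and another point of $P$, and we derive two tight bounds. For points of delta-matroid polytopes with common denominator $q$, the maximum of $\beta$ over all dimensions is exactly $\lceil\log_2q\rceil+1$. For simple, balanced, integral systems with no edge parallel to a coordinate axis, the maximum of $\beta$ over integer points with all slacks at most $M$ is $\Theta(\min\{n,\log M\})$, where $M\ge n\ge2$. The latter bound fails without balancedness, and also without the condition on edges. For integer points of degree sequence polyhedra of simple graphs the worst case is $\Theta(\log n)$.

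## 1. Introduction

Let $V$ be a set of $n\ge1$ elements. We identify a pair $(X,Y)$ of disjoint subsets of $V$ with the vector $\chi_X-\chi_Y\in\{0,\pm1\}^V$ and call it a *signed set*. The *intersection* $w\sqcap w'$ keeps the entries on which $w$ and $w'$ agree and is zero elsewhere. The *reduced union* $w\sqcup w'$ is the sign vector of $w+w'$. A *bisubmodular system* $(\mathcal F,f)$ consists of a $\{\sqcup,\sqcap\}$-closed family $\mathcal F\ni0$ and a function $f:\mathcal F\to\mathbf R$ with $f(0)=0$ and
$$f(w)+f(w')\ge f(w\sqcup w')+f(w\sqcap w')\qquad(w,w'\in\mathcal F).\tag{1.1}$$
Its polyhedron is
$$P=\{x\in\mathbf R^V\mid \forall w\in\mathcal F:\ \langle w,x\rangle\le f(w)\}.\tag{1.2}$$

An *orthant* is a vector $\sigma\in\{\pm1\}^V$. For each orthant $\sigma\in\mathcal F$ the face
$$B_\sigma=\{x\in P\mid\langle\sigma,x\rangle=f(\sigma)\}\tag{1.3}$$
is a reflection of an ordinary base polyhedron. We write $U$ for the union of these faces and call its elements *base points*. The system is *balanced* if $\mathcal F$ contains two opposite orthants. Ando, Fujishige and Naitoh [2, Theorem 3.3] proved that
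$$P=\operatorname{conv}U\tag{1.4}$$
for every balanced system, extending the bounded case in [7].

We ask how far (1.4) can be strengthened. For $x\in\operatorname{conv}U$ let $\beta(x)$ be the least number of base points having $x$ as a convex combination. As each $B_\sigma$ is convex, this is also the number of base polyhedra that $x$ needs. A generic point of a cube has $\beta=n+1$, so a smaller bound must take the arithmetic of $x$ and $f$ into account.

Several related decompositions are known. Bárány and Karasev [4] give conditions under which a compact set has Carathéodory number below $n+1$. Dobbins [6] writes every point of a $kd$-dimensional polytope as the barycenter of $k$ points on $d$-dimensional faces. Gijswijt and Regts [8] prove the integer Carathéodory property for base polyhedra, and Vallée [10] proves a dyadic integer decomposition property for integral bisubmodular polytopes. These results do not give logarithmic bounds for $\beta$, and we know of no earlier such bound.

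Section 2 collects the facts on faces and integrality that we use. In Section 3 we prove $P=\frac12U+\frac12P$ whenever $\mathcal F$ contains an orthant. We also determine when (1.4) holds for a pointed $P$.

In Section 4 we show that a point of a delta-matroid polytope with denominator $q$ needs at most $\lceil\log_2q\rceil+1$ base polyhedra, whatever the dimension. We construct an example attaining this number for every $q$.

Section 5 treats simple, balanced, integral systems and integer points with slacks at most $M$. If no edge is parallel to an axis, then $\beta=O(\log(nM))$, and the bound $O(\min\{n,\log M\})$ is optimal for $M\ge n\geq 2$. If such edges exist, we obtain a bound polylogarithmic in $n$, $M$ and the least common multiple of their lengths.

Section 6 applies the results to bidirected flows and shows that balancedness is needed for the logarithmic bound even where (1.4) holds without it.

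## 2. Definitions and Preliminaries

Logarithms are to base 2. We write $e_v$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\operatorname{dir}F$ for the linear space parallel to the affine hull of $F$. Faces are nonempty, and edges may be unbounded. A coordinate $v$ is *free* at a point $y$ of a polyhedron if $y\pm\varepsilon e_v$ both belong to the polyhedron for some $\varepsilon>0$.

### 2.1. Signed sets and faces

We write $w\sqsubseteq w'$ if $w\sqcap w'=w$. All our systems are *spanning*, which means that $\mathcal F$ contains an orthant. Such a system is *simple* exactly when $P$ is pointed [1]. It is *integral* if $f$ is integer-valued. We call a simple system *even* if no edge of $P$ is parallel to a coordinate axis. When $P$ is bounded, $\mathcal F$ contains all signed sets, so the system is simple and balanced.

We use the greedy theorem in the following form (see [1], [7] and [2, Section 2]).

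**Lemma 2.1:**

(i) *For every chain in $(\mathcal F,\sqsubseteq)$ there is $y\in P$ with $\langle w,y\rangle=f(w)$ for all members $w$ of the chain. For an integral system, $y$ can be chosen integral.*

(ii) *If $\langle c,\cdot\rangle$ is bounded above on $P$, then $c$ is a nonnegative combination of the members of a chain in $\mathcal F$.* □

For a face $F$ of $P$ let $\mathcal T(F)$ be the family of those $w\in\mathcal F$ whose inequalities are tight on $F$. By (1.1) it is $\{\sqcup,\sqcap\}$-closed. Let $Z(F)$ be the set of coordinates on which all its members vanish. The next lemma belongs to the structure theory of [1]. We include a short proof.

**Lemma 2.2:** *Let $F$ be a face of $P$, let $Z=Z(F)$, and let $0=w_0\sqsubset\dots\sqsubset w_m$ be a maximal chain in $\mathcal T(F)$. Put $d_i=w_i-w_{i-1}$.*

(i) *The supports of the $d_i$ partition $V-Z$, and $\operatorname{dir}F=\{d_1,\dots,d_m\}^\perp$.*

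(ii) *$F$ is the product of its projections on $\mathbf R^{V-Z}$ and on $\mathbf R^Z$.*

(Proof) For $w\in\mathcal F$, the signed set $\bar w=(w\sqcup w_m)\sqcup w_m$ equals $w_m$ on the support of $w_m$ and equals $w$ elsewhere. If $w\in\mathcal T(F)$, maximality gives $\bar w=w_m$. Hence $w_m$ has support $V-Z$.

For $w\in\mathcal T(F)$, both $w_{i-1}\sqcup(w\sqcap w_i)$ and $w_{i-1}\sqcup((w\sqcup w_i)\sqcap w_i)$ are members of $\mathcal T(F)$ between $w_{i-1}$ and $w_i$. Each therefore equals one of these two. It follows that on the support of $d_i$ the vector $w$ equals $d_i$, $-d_i$ or $0$. Thus the $d_i$ and $\mathcal T(F)$ have the same span, which proves (i).

Take $y,y'\in F$ and put $g(w)=f(w)-\langle w,y\rangle$. This function is nonnegative and bisubmodular, and $g(w_m)=0$. Two applications of (1.1) give
$$g(w)\ge g(\bar w)\ge\langle\bar w,y'-y\rangle=\sum_{v\in Z}w(v)(y'(v)-y(v)).$$
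So the point equal to $y'$ on $Z$ and to $y$ elsewhere lies in $P$. It is tight on $\mathcal T(F)$, and hence lies in $F$. □

If $F$ is the smallest face containing $y$, then by (i) the free coordinates at $y$ are those in $Z(F)$. Consequently,
$$y\in U\iff\text{no coordinate is free at }y.\tag{2.1}$$

### 2.2. Roots and integrality

A *root* is a vector $\pm e_u$ or $\pm e_u\pm e_v$ with $u\ne v$. Orthogonality to a root either sets one coordinate to zero or identifies two coordinates up to sign. Hence a subspace is spanned by roots if and only if its orthogonal complement has a basis of signed sets with disjoint supports. In particular, we have the following.

**Lemma 2.3:** *If $\alpha_1,\dots,\alpha_d$ are linearly independent roots, then for each $i$ there is a signed set $u$ with $\langle u,\alpha_i\rangle\ne0$ and $\langle u,\alpha_j\rangle=0$ for all $j\ne i$.* □

A *root polyhedron* is a nonempty polyhedron in which every face contains an integer point and has a direction space spanned by roots. By Lemmas 2.1 and 2.2, the polyhedron of an integral system is a root polyhedron. The class is closed under taking faces, negation, integer translation, multiplication by positive integers and Minkowski sums.

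The next lemma is a variant of the usual half-integrality argument for bidirected incidence matrices (cf. [3]).

**Lemma 2.4:** *Let $A$ and $A'$ be intersecting root polyhedra, with $A$ pointed. Then there is $y\in A\cap A'$ such that $y(v)$ is an integer whenever $v$ is free at $y$ in $A$.*

(Proof) Let $y$ be a vertex of $A\cap A'$, and let $F$ and $F'$ be the smallest faces of $A$ and $A'$ containing it. Then $\operatorname{dir}F\cap\operatorname{dir}F'=\{0\}$. For each of $(\operatorname{dir}F)^\perp$ and $(\operatorname{dir}F')^\perp$ choose a basis of disjointly supported signed sets, and let these vectors be the rows of a matrix $W$.

The columns of $W$ are linearly independent roots. The vector $Wy$ is integral because both faces contain integer points. If $v$ is free at $y$ in $A$, then $e_v\in\operatorname{dir}F$, so column $v$ has only one nonzero entry. Lemma 2.3 now gives a signed set $u$ with $u^\top W=\pm e_v^\top$. Hence $y(v)=\pm u^\top Wy\in\mathbf Z$. □

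## 3. Halving a Bisubmodular Polyhedron

All our upper bounds rest on the following theorem. The orthant to use is one of least slack.

**Theorem 3.1:** *Let $(\mathcal F,f)$ be spanning and $x\in P$. Let $\sigma$ minimize $f(\sigma)-\langle\sigma,x\rangle$ over the orthants in $\mathcal F$. Then $x=\frac12(b+x')$ for some $b\in B_\sigma$ and $x'\in P$.*

(Proof) Translate $x$ to the origin, so that $f\ge0$. For $w\in\mathcal F$, the signed set $w\sqcup(\sigma\sqcup w)$ is an orthant in $\mathcal F$, and $w\sqcap(\sigma\sqcup w)=\sigma\sqcap w$. By (1.1) and the choice of $\sigma$,
$$f(w)+f(\sigma\sqcup w)\ge f(\sigma)+f(\sigma\sqcap w).\tag{3.1}$$

Suppose that the polyhedron $B_\sigma+P$ does not contain $0$. Then some $c$ satisfies $\langle c,b+y\rangle<0$ for all $b\in B_\sigma$ and $y\in P$. In particular, $\langle c,\cdot\rangle$ is bounded above on $P$. So $c$ is a nonnegative combination of a chain $w_1\sqsubseteq\dots\sqsubseteq w_m$ in $\mathcal F$.

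By Lemma 2.1(i), choose $y\in P$ tight on this chain and $b\in P$ tight on the chain
$$\sigma\sqcap w_1\sqsubseteq\dots\sqsubseteq\sigma\sqcap w_m\sqsubseteq\sigma\sqcup w_m\sqsubseteq\dots\sqsubseteq\sigma\sqcup w_1\sqsubseteq\sigma.$$
Then $b\in B_\sigma$. Since $w_i=(\sigma\sqcap w_i)+(\sigma\sqcup w_i)-\sigma$, inequality (3.1) gives
$$\langle w_i,b+y\rangle=f(\sigma\sqcap w_i)+f(\sigma\sqcup w_i)-f(\sigma)+f(w_i)\ge2f(\sigma\sqcap w_i)\ge0.$$
Hence $\langle c,b+y\rangle\ge0$, a contradiction. □

Convexity and iteration yield the following.

**Corollary 3.2:** *For a spanning system, $P=\lambda U+(1-\lambda)P$ whenever $0\le\lambda\le\frac12$. For every $x\in P$ and $k\ge1$ there are $b_1,\dots,b_k\in U$ and $x'\in P$ with*
$$x=\sum_{j=1}^k2^{-j}b_j+2^{-k}x'.\tag{3.2}$$
□

The midpoint of an interval shows that $\frac12$ cannot be increased. If $P$ is bounded, replacing $x'$ by $b_k$ shows that $k$ base points approximate $x$ within $2^{-k}\operatorname{diam}P$, in every norm and every dimension.

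We also record the exact range of validity of (1.4) in the pointed case.

**Proposition 3.3:** *For a simple spanning system, (1.4) holds if and only if no extreme ray of the characteristic cone of $P$ is parallel to a coordinate axis.*

(Proof) A pointed polyhedron is the convex hull of its vertices and unbounded edges [9], and the directions of these edges are exactly the extreme rays of its characteristic cone. By (2.1), $U$ contains every vertex and every edge not parallel to an axis. This proves sufficiency. An unbounded edge parallel to an axis meets $U$ only in its endpoint. Being a face, it is not contained in $\operatorname{conv}U$. □

## 4. Delta-Matroids

The delta-matroid polytopes are the bounded bisubmodular polyhedra with $\{0,1\}$-vertices (see [5]). Each of their faces $B_\sigma$ is a matroid base polytope with some coordinates complemented.

**Theorem 4.1:** *Let $P$ be a delta-matroid polytope and $q$ a positive integer. Every $x\in P\cap\frac1q\mathbf Z^V$ is a convex combination of at most $\lceil\log q\rceil+1$ base points, with weights in $\frac1q\mathbf Z$.*

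(Proof) Put $k=\lceil\log q\rceil$ and $q_0=q$. For $1\le j\le k$ put $a_j=\lfloor q_{j-1}/2\rfloor$ and $q_j=\lceil q_{j-1}/2\rceil$, so that $q_k=1$. Corollary 3.2 gives $q_{j-1}P=a_jU+q_jP$. Hence there are orthants $\sigma_1,\dots,\sigma_k$ with
$$qx\in R+P,\qquad R=\sum_{j=1}^ka_jB_{\sigma_j}.$$

Apply Lemma 2.4 to $P$ and $qx-R$, and let $y$ be the resulting point. A free coordinate of $y$ would be an integer strictly between $0$ and $1$. So $y$ has none, and $y\in U$ by (2.1). Since $qx\in R+y$ and $\sum_j a_j+1=q$, the theorem follows. □

The bound is attained for every denominator.

**Theorem 4.2:** *For every positive integer $q$ there are a delta-matroid polytope $P$ and a point $x\in P\cap\frac1q\mathbf Z^V$ with $\beta(x)=\lceil\log q\rceil+1$.*

(Proof) We may assume $q\ge2$. Put $N=2q^2$, and let $V$ be the disjoint union of sets $V_0,\dots,V_N$, each of size $qN$. Define
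$$P=\{y\in[0,1]^V\mid N-t\le y(V_t)\le2N-t\quad(t=0,\dots,N)\}.\tag{4.1}$$
The subsets whose sizes lie in a given interval form a delta-matroid, and $P$ is the polytope of a direct sum of such delta-matroids. It contains $x=\frac1q\mathbf 1$.

Suppose $x=\sum_{j=1}^k\lambda_jb_j$ is a convex combination of base points with $k\le\lceil\log q\rceil$. Put $s_{jt}=(b_j(V_t)-N+t)/N\in[0,1]$. Then
$$\sum_j\lambda_js_{jt}=t/N\qquad(t=0,\dots,N).\tag{4.2}$$
If $0<s_{jt}<1$, then (2.1) forces $b_j$ to be a $\{0,1\}$-vector on $V_t$. It is nonzero there, so $\lambda_j\le1/q$.

Let $h$ of the weights exceed $1/q$, and put $\ell=k-h$. For these $h$ weights every $s_{jt}$ is $0$ or $1$. By (4.2), the $N+1$ numbers $t/N$ are covered by $2^h$ intervals of length $\ell/q$. Now $2^h\ell\le2^{k-1}\le q-1$ and $2^h<2q$. Therefore
$$N+1\le2^h\Big(\frac{N\ell}{q}+1\Big)<N-\frac Nq+2q=N,$$
a contradiction. □

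## 5. Balanced Bisubmodular Systems

In this section $(\mathcal F,f)$ is simple, balanced and integral, $x$ is an integer point of $P$, and $M$ is a positive integer with
$$f(w)-\langle w,x\rangle\le M\qquad(w\in\mathcal F).\tag{5.1}$$
Rational points are covered by scaling $f$ and $x$.

Fix an orthant $\tau$ with $\pm\tau\in\mathcal F$. The characteristic cone of $P$ is orthogonal to $\tau$, so every edge parallel to an axis is bounded. Let $L$ be the least common multiple of the lengths of these edges, with $L=1$ if there are none.

To make the expansion (3.2) terminate, we find a few faces whose sum can absorb its remainder. Call a face $G$ *rectangular* if its projection on $\mathbf R^{Z(G)}$ is a product of intervals. We include the case $Z(G)=\emptyset$. By Lemma 2.2(ii), each of these intervals is a translate of an edge of $P$. In an even system, therefore, every rectangular face has $Z(G)=\emptyset$ and lies in $U$.

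**Lemma 5.1:** *Every face $G$ contains a rectangular face of dimension at least $\frac12\dim G$.*

(Proof) Since $|Z(G)|\le\dim G$, it suffices to obtain dimension at least $\dim G-|Z(G)|/2$. We use induction on $|Z(G)|$.

Suppose that $G$ is not rectangular. Its projection on $\mathbf R^{Z(G)}$ is full-dimensional, so it has a facet whose normal has at least two nonzero entries. By Lemma 2.2(ii), this facet determines a facet $G_1$ of $G$ with $|Z(G_1)|\le|Z(G)|-2$. The induction hypothesis for $G_1$ completes the proof. □

**Lemma 5.2:** *Every face $F$ contains rectangular faces $F_1,\dots,F_s$ with $s\le\log n+1$ and $\sum_j\operatorname{dir}F_j=\operatorname{dir}F$.*

(Proof) Let $H$ be the sum of the direction spaces chosen so far, and suppose that it has codimension $m>0$ in $\operatorname{dir}F$. The sets $G+H$, where $G$ is a face of $F$ with $\dim G<m$, have dimension less than $\dim F$. Choose $y\in F$ outside all of them.

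Take a vertex of $F\cap(y+H)$, and let $G$ be the smallest face of $F$ containing it. Then $\operatorname{dir}G\cap H=\{0\}$. Also $y\in G+H$, so $\dim G\ge m$. Adding the face supplied by Lemma 5.1 reduces the codimension to at most $m/2$. The codimension reaches zero within $\lfloor\log n\rfloor+1$ steps. □

**Theorem 5.3:** *Let $(\mathcal F,f)$ be simple, balanced and integral, with $n\ge2$, and let $x\in P\cap\mathbf Z^V$ satisfy (5.1).*

(i) *If the system is even, then $\beta(x)\le5\log n+2\log M+6$.*

(ii) *In general, $\beta(x)=O(\log n\cdot\log(nML))$.*

(Proof) Translate $x$ to the origin, so that $0\le f\le M$. Let $F$ be the smallest face containing $0$, and put $D=\operatorname{dir}F$. Vertices are base points, so we may assume $D\ne\{0\}$.

Every inequality not tight on $F$ has right-hand side at least $1$. Hence
$$z\in D,\ \|z\|_1\le1\ \Longrightarrow\ z\in F.\tag{5.2}$$
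By Lemma 2.2(i), each coordinate of a vertex of $P$ is a difference of two values of $f$. So every vertex is integral and has $\ell_1$-norm at most $nM$.

Let $F_0$ be the face of $F$ on which $\langle\tau,\cdot\rangle$ is maximum. No point of $F_0$ has a free coordinate, so $F_0\subseteq U$. Since the characteristic cone of $F$ is orthogonal to $\tau$, it is also that of $F_0$. This is the observation behind [2, Theorem 3.2]. Fix a vertex $y_0$ of $F_0$.

*Step 1: a set that absorbs small errors.* Take $F_1,\dots,F_s$ from Lemma 5.2, and note that $s\le n$. Choose a vertex $y_j$ of each $F_j$. The edges of $F_j$ at $y_j$ span $\operatorname{dir}F_j$. Each leaves $y_j$ in the direction of a root $\alpha$ and, by integrality, contains $y_j+\alpha$. Select a basis $\alpha_1,\dots,\alpha_d$ of $D$ from these roots.

By convexity, $R=\frac1s(F_1+\dots+F_s)$ contains
$$\frac1s\Big(\sum_{j=1}^sy_j+\sum_{i=1}^dt_i\alpha_i\Big)\qquad\text{for all }t_1,\dots,t_d\in[0,1/n].$$
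Let $r\in F$ be the point with all $t_i=1/(2n)$, and put $K=nM+1$. Then $\|r\|_1\le K$. By Lemma 2.3, each coefficient of a vector $z\in D$ in the basis $(\alpha_i)$ has absolute value at most $\|z\|_1$. Therefore
$$z\in D,\ \|z\|_1\le\frac1{2n^2}\ \Longrightarrow\ r+z\in R.\tag{5.3}$$

*Step 2: halving.* By (5.2), $-r/K\in F$. Put $k=\lceil\log(8n^4M^2)\rceil$ and use (3.2) to write
$$-r/K=\sum_{j=1}^k2^{-j}b_j+2^{-k}x'.$$
As $F$ is a face, $x'\in F$. Write $x'=c+\rho$, where $c$ is a convex combination of vertices of $F$ and $\rho$ lies in the characteristic cone of $F$. Then $b_0=y_0+\rho\in F_0$ is a base point. The vector $z=K2^{-k}(c-y_0)$ lies in $D$, and
$$\|z\|_1\le2^{-k}(2nM)^2\le\frac1{2n^2}.$$
Thus $r+z\in R$ by (5.3), and
$$0=(r+z)+K\Big(\sum_{j=1}^k2^{-j}b_j+2^{-k}b_0\Big).\tag{5.4}$$

After division by $K+1$, this is a convex combination of $k+1$ base points and one point of each of $F_1,\dots,F_s$. In an even system all of these are base points. Since $s+k+1\le5\log n+2\log M+6$, part (i) follows.

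*Step 3: edges parallel to the axes.* Multiplying (5.4) by $s2^k$ gives
$$0\in2^kF_1+\dots+2^kF_s+\sum_{j=0}^ka_jB_{\sigma_j}\tag{5.5}$$
for some orthants $\sigma_j$ and positive integers $a_j$.

For $j=1,\dots,s$ in turn, apply Lemma 2.4 to $2^kF_j$ and the negative of the sum of the other terms. In the resulting point, each coordinate in $Z(F_j)$ is either free in $2^kF_j$ or at an end of its interval. In both cases it is an integer. Replace $2^kF_j$ by the slice on which these coordinates take those values. The slice is an integer translate of a face of $2^kF_j$, so it is a root polyhedron, and the sum still contains $0$.

We may thus choose the point of each $F_j$ in our convex combination so that its coordinates in $Z(F_j)$ lie in $2^{-k}\mathbf Z$. When the intervals are rescaled to $[0,1]$, these coordinates have common denominator $2^kL$. By Theorem 4.1 for the unit cube, the point is a convex combination of at most $k+\lceil\log L\rceil+1$ points of $F_j$ whose coordinates in $Z(F_j)$ are all at ends of their intervals. These are base points by (2.1). Hence
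$$\beta(x)\le s(k+\lceil\log L\rceil+1)+k+1,$$
which proves (ii). □

We turn to lower bounds.

**Lemma 5.4:** *Suppose that $P\subseteq\mathbf R_+^V$, $\mathbf 1\in\operatorname{conv}U$, and $\|b\|_1\le\gamma\|b\|_\infty$ for every base point $b$. Then $\beta(\mathbf 1)\ge n/\gamma$. This holds for any spanning system.*

(Proof) If $\mathbf 1=\sum_j\lambda_jb_j$, then $\lambda_j\|b_j\|_\infty\le1$. So each term contributes at most $\gamma$ to $\|\mathbf 1\|_1=n$. □

**Theorem 5.5:** *Let $M\ge n\ge2$. The maximum of $\beta(x)$ over all even, balanced, integral systems on $n$ elements and all integer points satisfying (5.1) is $\Theta(\min\{n,\log M\})$. The lower bound is attained by bounded polyhedra.*

(Proof) The upper bound follows from Theorem 5.3(i) and Carathéodory's theorem.

For the lower bound, let $p\ge2$ and write $[m]=\{1,\dots,m\}$. Let $D_m\subseteq\mathbf R^p$ be the convex hull of the characteristic vectors of the even subsets of $[m]$. It is a delta-matroid polytope whose edges have directions $e_u\pm e_v$ with $u\neq v$. Hence
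$$P=\sum_{m=2}^pa_mD_m,\qquad a_m=p\,2^{p-m},\tag{5.6}$$
is the polyhedron of an even integral system. Each $D_m$ contains $0$, and $D_p$ contains $\frac2p\mathbf 1$, so $\mathbf 1\in P$. The slacks at $\mathbf 1$ are at most $p+\sum_mma_m\le p2^{p+1}\le4^p$.

Let $b\in B_\sigma$, and let $I$ be the positive part of $\sigma$. Then $b=\sum_m a_mb^m$, where $b^m$ is a convex combination of the vertices of $D_m$ nearest to $\chi_{I\cap[m]}$ in Hamming distance. That distance is at most one.

If $I=\emptyset$, then $b=0$. Otherwise let $i<j$ be the two smallest elements of $I$, with $j=\infty$ if $|I|=1$.

- For $m<j$, every nearest vertex is $0$ or of the form $e_i+e_u$. Thus $\|b^m\|_1=2b^m(i)$.
- For $m\ge j$, we have $\|b^m\|_1\le|I\cap[m]|+1\le m-j+3$. Also $b^j=e_i+e_j$. These terms therefore contribute at most
$$a_j\sum_{t\ge0}(t+3)2^{-t}=8a_j=8a_jb^j(i).$$

It follows that $\|b\|_1\le8b(i)$, and Lemma 5.4 gives $\beta(\mathbf 1)\ge p/8$. Take $p=\min\{n,\lfloor\frac12\log M\rfloor\}$ and add $n-p$ coordinates fixed at zero. If this value of $p$ is less than $2$, the bound $\beta\ge1$ suffices. □

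Evenness cannot be omitted from Theorem 5.3(i), nor $L$ from Theorem 5.3(ii).

**Proposition 5.6:** *For $n\geq2$ there is an integral box in $\mathbf R^n$ with an integer point $x$ such that $M=O(n^2\log n)$ and $\beta(x)>n/2$.*

(Proof) Let $p_1,\dots,p_n$ be the $n$ smallest primes exceeding $n$. Take $P=\prod_v[0,p_v]$ and $x=\mathbf 1$. We may take $M=\sum_v p_v=O(n^2\log n)$.

The base points are the vertices. A representation with $k\le n/2$ terms would give a matrix $W\in\{0,1\}^{n\times k}$ and weights $\lambda$ with $(W\lambda)_v=1/p_v$. As $a$ ranges over $\{0,\dots,n\}^n$, the vector $a^\top W$ takes at most $(n^2+1)^k<(n+1)^n$ values. Taking a difference, we obtain a nonzero integer vector $a$ with $\|a\|_\infty\le n$ and $\sum_va_v/p_v=0$. This equation forces $p_v$ to divide $a_v$ for every $v$, a contradiction. □

## 6. Flows in Bidirected Networks

In a loopless bidirected network each arc $a$ has a boundary $\partial a=\pm e_u\pm e_v$ with $u\ne v$, and a capacity $c(a)\in\mathbf R_+\cup\{+\infty\}$. By [2, Theorems 4.3 and 4.5], the set of flow boundaries
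$$\partial\Phi=\Big\{\sum_a\varphi(a)\partial a\ \Big|\ 0\le\varphi\le c\Big\}\tag{6.1}$$
is the bisubmodular polyhedron of the cut function.

Its face $B_\sigma$ consists of the boundaries of the flows that saturate the arcs with $\langle\sigma,\partial a\rangle>0$ and vanish on the arcs with $\langle\sigma,\partial a\rangle<0$. After reflection by $\sigma$, the remaining arcs form an ordinary directed network. Thus $\beta(x)$ counts the ordinary networks of this kind needed to realize the boundary $x$.

We regard an undirected graph as a network with $\partial(uv)=e_u+e_v$. With unit capacities, (6.1) is its *degree sequence polyhedron*.

**Theorem 6.1:**

(i) *In a loopless bidirected network with finite integer capacities of total $C\ge1$, every integer point $x\in\partial\Phi$ has $\beta(x)\le5\log n+2\log C+8$.*

(ii) *The maximum of $\beta$ over integer points of degree sequence polyhedra of simple graphs on $n\ge2$ vertices is $\Theta(\log n)$.*

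(Proof) The polytope (6.1) is a sum of segments, none of them parallel to an axis. Its system is therefore even, balanced and integral, and we may take $M=2C$. Theorem 5.3 gives (i) and the upper bound in (ii).

For the lower bound, take disjoint cliques of sizes $r=2,4,\dots,2^s$, with $2^{s+1}-2$ vertices in total. A perfect matching shows that $\mathbf 1\in\partial\Phi$. Consider one term $\lambda b$, with $\lambda>0$ and $b\in B_\sigma$, in a representation of $\mathbf 1$. Let $I$ be the positive part of $\sigma$.

Let $Q$ be the clique of size $r$, and put $t=|I\cap Q|$. Every edge carrying flow meets $I$, and $\lambda b\le\mathbf 1$, so $\lambda b(Q)\le2t$. The edges inside $I$ are saturated, so $t\le1+1/\lambda$. Also $b(Q)\le r^2$. Hence
$$\frac{\lambda b(Q)}r\le\min\Big\{\lambda r,\ \frac2r+\frac2{\lambda r}\Big\}.\tag{6.2}$$

Sum over the cliques, using the first bound when $\lambda r\le1$ and the second otherwise. The three geometric series total at most $2+2+4=8$. Summed over all terms and all cliques, the left-hand sides of (6.2) total $s$. Thus $\beta(\mathbf 1)\ge s/8$. Adding isolated vertices, with coordinate zero, covers the other values of $n$. □

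Our last examples show that the dependence on the capacities in Theorem 6.1(i) cannot be removed, and that balancedness cannot be dropped from Theorem 5.3.

**Theorem 6.2:** *Let $n\ge4$ be even, and consider the complete graph on $[n]$.*

(i) *With capacities $c(uv)=n^{2(n-\max\{u,v\})}$, we have $\beta(\mathbf 1)\ge n/5$.*

(ii) *With infinite capacities, the system is spanning, simple, even and integral, (1.4) holds, and $\mathbf 1$ satisfies (5.1) with $M=n$. Nevertheless, $\beta(\mathbf 1)\ge n/2$.*

(Proof) In both cases a perfect matching shows that $\mathbf 1\in\partial\Phi$. Let $b\in B_\sigma$, and let $I$ be the positive part of $\sigma$. If $|I|\le1$, the flow is supported on a star, so $\|b\|_1\le2\|b\|_\infty$.

(i) Suppose $|I|\ge2$, and let $i<j$ be its two smallest elements. The edge $ij$ is saturated, so $c(ij)\le b(j)$. Every edge carrying flow meets $i$, $j$ or a vertex larger than $j$. Edges of the last kind have total capacity at most $c(ij)/2$. Since $\|b\|_1$ is twice the total flow,
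$$\|b\|_1\le2b(i)+2b(j)+c(ij)\le5\|b\|_\infty.$$
Lemma 5.4 applies with $\gamma=5$.

(ii) The polyhedron is the pointed cone generated by the vectors $e_u+e_v$ with $u\neq v$. The family $\mathcal F$ consists of the signed sets with $w(u)+w(v)\le0$ for all $u\ne v$, and $f=0$. The stated properties of the system follow from this description and Proposition 3.3. Every orthant in $\mathcal F$ has $|I|\le1$, so Lemma 5.4 applies with $\gamma=2$. □

## References

[1] K. Ando and S. Fujishige: On structures of bisubmodular polyhedra. *Mathematical Programming* **74** (1996) 293-317.

[2] K. Ando, S. Fujishige and T. Naitoh: Balanced bisubmodular systems and bidirected flows. *Journal of the Operations Research Society of Japan* **40**, No. 3 (1997).

[3] G. Appa and B. Kotnyek: A bidirected generalization of network matrices. *Networks* **47** (2006) 185-198.

[4] I. Bárány and R. Karasev: Notes about the Carathéodory number. *Discrete & Computational Geometry* **48** (2012) 783-792.

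[5] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics* **8** (1995) 17-32.

[6] M. G. Dobbins: A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces. *Inventiones Mathematicae* **199** (2015) 287-292.

[7] S. Fujishige: *Submodular Functions and Optimization* (North-Holland, Amsterdam, 1991).

[8] D. Gijswijt and G. Regts: Polyhedra with the integer Carathéodory property. *Journal of Combinatorial Theory*, Ser. B **102** (2012) 62-70.

[9] V. Klee: Extremal structure of convex sets. *Archiv der Mathematik* **8** (1957) 234-240.

[10] M. Vallée: Regular dyadic triangulations of delta-matroid polytopes. arXiv:2609.18331 (September 2026).
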